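# Global convergence and traps of variational Bayes for exponential family models with missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which exponential families make the variational Bayes algorithm converge, in large samples, from every starting value to a consistent estimator, whatever is missing. For independent units, with observation patterns chosen independently of the data and a positive fraction of complete cases, we give necessary and sufficient conditions in four settings. These are regular exponential families under arbitrary known noise, centred normal families under linear observation, and centred Gaussian graphical models and hierarchical log-linear models with missing entries. Whenever the condition fails, some identifiable design traps the algorithm away from the true value. For linear observation, the condition is that the concentration matrices form a Jordan algebra. For that class we also prove finite-sample results for dependent data, including uniqueness of the fixed point when the Fisher information is large enough. They cover linear mixed models and linear state space models with known dynamics.

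## 1 INTRODUCTION

Wang and Titterington (2004) asked whether the variational Bayes algorithm converges for exponential family models with missing values, and what its limit is. Their answer, which they called partial, concerns starting values close to the true parameter. Since the true parameter is unknown, one would like to know when this restriction can be removed.

Much of the later theory treats the global optimum (Wang and Blei (2019)) or gives sufficient conditions for contraction (Bhattacharya, Pati and Yang (2025)). For the closely related EM algorithm of Dempster, Laird and Rubin (1977), the general results concern stationarity (Wu (1983); Kunstner, Kumar and Schmidt (2021)) or good starting values (Balakrishnan, Wainwright and Yu (2017)). Global results exist for particular mixtures and latent trees; see Xu, Hsu and Maleki (2016), Daskalakis, Tzamos and Zampetakis (2017) and Dagan, Daskalakis and Kandiros (2022).

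Normal likelihoods can be multimodal, both with missing entries (Murray (1977)) and with variance components (Gross, Drton and Petrović (2012)). For variance components, Zhou et al. (2019) proved convergence of an MM algorithm to a Karush–Kuhn–Tucker point. The closest result to our normal theory is that of Zwiernik, Uhler and Richards (2017). They showed that, for complete independent samples from a linear covariance model, hill climbing from a least squares estimate succeeds with high probability.

In this paper we characterise global convergence in four settings, for independent units with data-independent patterns and some complete cases. For example, the Ising model with external fields is globally convergent for all such patterns of missing entries exactly when each component of its graph is a vertex, an edge or a triangle. We then treat the globally convergent centred normal families without independence or complete cases. For one arbitrary linear observation of the complete data, we bound the error of every fixed point. Under explicit sample-size conditions we also prove that the fixed point is unique and bound the number of iterations.

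The conditions that emerge are familiar from other questions. Jordan algebras characterise explicit covariance estimation (Szatrowski (1980); Jensen (1988)), and Rubin and Szatrowski (1982) used such patterns as complete-data models for EM. The log-linear condition is collapsibility, in the sense of Asmussen and Edwards (1983), onto every margin.

## 2 MODELS WITH MISSING VALUES AND THE VARIATIONAL ALGORITHM

The complete data for one unit have density

$$p(x|\theta)=f(x)\exp\{\theta^\top u(x)-\psi(\theta)\},\qquad \theta\in\Theta\subseteq\mathbb R^m. \tag{1}$$

The family is minimal and regular. Thus $\Theta$ is the full natural parameter space and is open, and $\mu=D\psi(\theta)$ maps $\Theta$ diffeomorphically onto the interior $\mathcal M$ of the convex support of $u$. Stars denote true values. The prior is proportional to $\exp\{\theta^\top\beta_0-\alpha_0\psi(\theta)\}$, with $\alpha_0>0$ and $\beta_0/\alpha_0\in\mathcal M$.

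A *channel* is a known Markov kernel applied to $x$. Examples are linear maps and *masks*, which reveal a fixed subset of the coordinates. Given a class of channels, a *scheme* is a probability distribution on finitely many of them that gives the identity a probability $\varepsilon>0$. For each of $n$ independent units, a channel is drawn from the scheme independently of $x_i$. The observation $y_i$ consists of the channel's label and its output. Because $\varepsilon>0$, every scheme identifies $\theta$ and has nonsingular Fisher information.

The variational posterior has the form $q_X(X)q_\theta(\theta)$. When $q_\theta$ has mean $\theta$, the best $q_X$ is the conditional law of the complete data under $\theta$. Updating $q_\theta$ then gives the iteration of Wang and Titterington (2004), namely $\theta^{(t+1)}=\Phi_n(\theta^{(t)})$ with

$$\Phi_n(\theta)=\bar\theta_{n+\alpha_0}\Big(\frac{\beta_0+\sum_{i=1}^n\mathbb E_\theta[u|y_i]}{n+\alpha_0}\Big). \tag{2}$$

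Here $\bar\theta_\alpha(\mu)$ is the mean of the density proportional to $\exp\{\alpha(\theta^\top\mu-\psi(\theta))\}$.

Fix a class of channels. The family is *globally convergent* if the following holds with probability 1 for every $\theta^*$, scheme and prior: for all large $n$, the iteration converges from every starting value to the same point $\hat\theta_n$, and $\hat\theta_n\to\theta^*$.

The family has a *trap* if there are a true value $\theta^*$, a scheme and a compact set $B\not\ni\theta^*$ with nonempty interior such that, for every prior, with probability 1, $\Phi_n(B)\subseteq B$ for all large $n$.

## 3 GLOBAL CONVERGENCE AND TRAPS

**Theorem 1.** *In each of the following settings, the family is globally convergent if the stated condition holds, and has a trap otherwise.*

*(a) Any family (1), with all channels. The condition is that $u$ takes exactly $m+1$ values, so that the family reduces to a saturated multinomial.*

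*(b) The centred normal family whose concentration matrix ranges over the positive definite members of a linear space $J\ni I$ of symmetric matrices, with all linear maps. The condition is that $J$ is a Jordan algebra, that is, $U^2\in J$ for all $U\in J$.*

*(c) A centred undirected Gaussian graphical model, with all masks. The condition is that the graph is a disjoint union of complete graphs.*

*(d) A hierarchical log-linear model containing all main effects, for variables with finitely many and at least two levels, with all masks. The condition is that, on each connected component of the interaction graph, the model is saturated or lacks only the interaction of all the variables in that component.*

In (b), a linear change of variables always arranges that $I\in J$.

The proof uses three lemmas. For a given scheme put

$$a(\theta)=\mathbb E_{\theta^*}\log\mathbb E_{\theta^*}\big[e^{(\theta-\theta^*)^\top u}\,\big|\,y\big],\qquad L(\theta)=\psi(\theta)-\psi(\theta^*)-a(\theta).$$

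Then $L$ is the Kullback–Leibler divergence from the true law of $y$ to its law under $\theta$. Write $L_c$ for the corresponding complete-data divergence, whose sublevel sets are compact.

We apply the lemmas only when $u$ takes finitely many values, or when each channel is the identity, has finitely many outputs, or is a linear map of a normal vector. We assume this in Lemmas 1–3. The convex function $a$ is then infinitely differentiable.

Since $\varepsilon>0$, the gradient $Da(\theta)=\mathbb E_{\theta^*}\mathbb E_\theta[u|y]$ lies in $\mathcal M$. The population EM map is $\Phi=(D\psi)^{-1}\circ Da$. Replacing $a$ by its tangent at $\theta$ gives a strictly convex majorant of $L$ that touches $L$ at $\theta$ and is minimised at $\Phi(\theta)$. Hence

$$L\le L(\theta)\ \text{on the segment }[\theta,\Phi(\theta)],\qquad L(\Phi(\theta))<L(\theta)\ \text{unless }DL(\theta)=0. \tag{3}$$

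**Lemma 1.** *With probability 1, $\Phi_n\to\Phi$ uniformly on compact sets. If $u$ takes finitely many values, the first derivatives also converge uniformly on compact sets, and one compact set contains $\Phi_n(\Theta)$ for all large $n$.*

This is proved in Appendix A.

**Lemma 2.** *Take finitely many channels, and let $\mathcal Z$ be the set of parameters under which each has the same output law as under $\theta^*$. If $\mathcal Z$ is disconnected, some scheme formed from these channels and the identity has a trap.*

*Proof.* Split $\mathcal Z$ into disjoint closed sets $\mathcal Z_1\ni\theta^*$ and $\mathcal Z_2\ni\theta^\circ$, with disjoint open neighbourhoods $O_1$ and $O_2$. Let $L_0$ be the average divergence over the given channels, so that $\mathcal Z=\{L_0=0\}$. Use the scheme for which $L=(1-\varepsilon)L_0+\varepsilon L_c$, and put $c_0=L_c(\theta^\circ)$.

The set $\{L\le\varepsilon(c_0+1)\}$ lies in the fixed compact set $\{L_c\le c_0+1\}$, and on it $L_0\le\varepsilon(c_0+1)/(1-\varepsilon)$. It therefore lies in $O_1\cup O_2$ for small $\varepsilon$. By Sard's theorem, $L$ has a regular value $c$ strictly between $\varepsilon c_0$ and $\varepsilon(c_0+1)$.

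The set $B=\{L\le c\}\cap O_2$ is compact, excludes $\theta^*$, and has $\theta^\circ$ in its interior. For $\theta\in B$, the segment in (3) cannot pass from $O_2$ to $O_1$. Also $L(\Phi(\theta))<c$, because $c$ is regular. Thus $\Phi$ maps $B$ into its interior, and Lemma 1 gives $\Phi_n(B)\subseteq B$ for all large $n$. $\square$

**Lemma 3.** *If $u$ takes finitely many values and $\theta^*$ is the only stationary point of $L$, the conclusion in the definition of global convergence holds for this scheme.*

*Proof.* We have $D\Phi(\theta^*)=[D^2\psi(\theta^*)]^{-1}D^2a(\theta^*)$ and

$$0\preceq D^2a(\theta^*)=\mathbb E_{\theta^*}\operatorname{Cov}_{\theta^*}(u|y)\preceq(1-\varepsilon)D^2\psi(\theta^*).$$

Use the norm defined by $D^2\psi(\theta^*)$. By Lemma 1, for large $n$ the map $\Phi_n$ sends a fixed small ball about $\theta^*$ into itself with Lipschitz constant at most $1-\varepsilon/2$. Its fixed point there tends to $\theta^*$.

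The ball contains $\{L<c\}$ for some $c>0$. On the rest of the compact set in Lemma 1, (3) and compactness show that each application of $\Phi_n$ decreases $L$ by a fixed positive amount when $n$ is large. Every trajectory therefore enters the ball. $\square$

**Remark 1.** *The matrix $D\Phi(\theta^*)$ is the usual fraction of missing information. The factor $1/2$ in equation (14) of Wang and Titterington (2004) should be omitted, and we do not use their contraction constant.*

*Proof of Theorem 1.* **Sufficiency.** In (a) and (d), fix $\theta\ne\theta^*$ and differentiate at $s=0$ along the path $\mu+s(\mu^*-\mu)$. The derivative of $L_c$ is

$$-(\mu^*-\mu)^\top[D^2\psi(\theta)]^{-1}(\mu^*-\mu)<0. \tag{4}$$

If an output law is affine in $\mu$, its divergence is convex in $s$ and vanishes at $s=1$, so its derivative is nonpositive. This covers every channel in (a), where the probabilities of the values of $u$ are the barycentric coordinates of $\mu$.

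In (d), the divergence for a mask is a sum over the independent components. A fully observed component contributes a nonpositive term of the form (4). A partly observed component has a margin that is affine in $\mu$, because every proper subset of the component is an interaction of the model.

In both cases $DL(\theta)\ne0$, and Lemma 3 applies. Sufficiency in (b) is Corollary 1 below. Sufficiency in (c) follows from it, since block-diagonal matrices form a Jordan algebra.

For necessity we exhibit a disconnected set $\mathcal Z$ in each setting and apply Lemma 2.

**Necessity in (a).** Suppose that the support of $u$ has at least $m+2$ points, and fix $\theta^\circ$. Restricted to any $m+2$ support points, the functions $e^{t^\top u}$ with $t$ near zero span $\mathbb R^{m+2}$. Hence, for some $\theta^*$, the ratio $\ell=p(\cdot|\theta^*)/p(\cdot|\theta^\circ)$ is not an affine function of $u$.

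The functions $1,\ell,u_1,\dots,u_m$ are then linearly independent in $L^1(P_{\theta^\circ})$. So there are bounded functions $g_1,\dots,g_m$ with

$$\mathbb E_{\theta^\circ}g_j=\mathbb E_{\theta^*}g_j=0,\qquad \mathbb E_{\theta^\circ}[u_ig_j]=\delta_{ij}.$$

Let channel $j$ return a Bernoulli variable with success probability $1/2+cg_j(x)$, for small $c>0$. The map $\theta\mapsto(\mathbb E_\theta g_j)_j$ has zero set $\mathcal Z$ and has Jacobian $I$ at $\theta^\circ$. Thus $\theta^\circ\ne\theta^*$ is isolated in $\mathcal Z$.

**Necessity in (b).** If $J$ contained the inverses of all its positive definite members, expansion of $(I-tU)^{-1}$ would give $U^2\in J$. So the model contains a covariance $\Sigma^*\notin J$. Rescale it so that $E=\Sigma^*-I$ is indefinite.

A symmetric matrix $U$ whose quadratic form vanishes on the cone $\{z:z^\top Ez=0\}$ is a multiple of $E$. To see this, fix $b$ with $b^\top Eb>0$. Whenever $z^\top Ez<0$, the form of $E$ has two distinct roots on the line $z+tb$, and the form of $U$ shares them. Hence $z^\top Uz=(b^\top Ub/b^\top Eb)\,z^\top Ez$ on an open set of $z$.

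Choose finitely many $z_j$ in the cone such that the matrices $z_jz_j^\top$ span all $zz^\top$ from the cone, and use the channels $x\mapsto z_j^\top x$. In terms of covariances, $\mathcal Z$ is the intersection of the model with the line $I+tE$. It contains $I$ and $\Sigma^*$. If $I$ were not isolated, the limit of $\{I-(I+tE)^{-1}\}/t$ would put $E$ in $J$, a contradiction.

**Necessity in (c).** The graph has an induced path $1-2-3$. Let $\Sigma^*$ be the identity except that $\sigma^*_{12}=\sigma^*_{23}=1/2$ and $\sigma^*_{13}=1/4$. Take as masks all singletons and all pairs except $\{1,2\}$ and $\{2,3\}$. On $\mathcal Z$ only $\sigma_{12}$ and $\sigma_{23}$ can vary, and the absence of the edge $\{1,3\}$ forces $\sigma_{12}\sigma_{23}=1/4$. So $\sigma_{12}$ takes both values $\pm1/2$ on $\mathcal Z$ and never vanishes.

**Necessity in (d).** Call a set of variables a *face* if its interaction is in the model. Some component has a proper subset that is not a face. If the graph of this component is not complete, let $T$ be the two ends of an induced path with middle vertex $v$. Otherwise let $T$ be a smallest non-face in the component, and let $v$ be a vertex of the component outside $T$.

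In either case all proper subsets of $T$ are faces. The collection

$$\Lambda=\{F\subseteq T:F\cup\{v\}\text{ is a face}\}$$

contains all singletons and all sets of size at most $|T|-2$, but not $T$.

Consider first the induced model on $T\cup\{v\}$, with levels $\pm1$. Write $x^F=\prod_{j\in F}x_j$. Its members have the form $\exp\{h_0(x_T)+x_vh(x_T)\}$, where $h_0$ has no $x^T$ term and $h$ is a combination of the $x^F$ with $F\in\Lambda$. Let $\iota(p)$ be the coefficient of $x^T$ in the logarithm of the $T$-margin of $p$. It equals the coefficient of $x^T$ in $\log\cosh h$.

We shall find masks covering $T\cup\{v\}$, members $p_\pm$ with equal margins on these masks, and a continuous function $g$ such that

$$g(p_-)<0<g(p_+),\quad\text{and }g(p)\ne0\text{ for all members }p\text{ with mask margins near those of }p_\pm. \tag{5}$$

*Case 1: some $i\in T$ belongs to no two-element member of $\Lambda$.* Put $h=c_0+c\sum_{j\in T}x_j$. The $x^T$ coefficient of $\log\cosh h$ is a multiple of a finite difference of $\log\cosh$ of order $|T|$. For small $c>0$ it is an analytic function of $c_0$ that is not identically zero. Choose $|c_0|<c$ so that it is nonzero, and let

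$$p_\pm\propto\exp\Big\{\lambda\sum_{j\in T}x_j\pm x_vh\Big\}.$$

The mean of $x_v$ has opposite signs as $\lambda\to\pm\infty$, so we can choose $\lambda$ to make it zero. Then $p_+$ and $p_-$ agree on the masks $T$ and $\{v\}$. Let $g(p)$ be the coefficient of $x_vx_i$ in $\log p$. If $g(p)=0$, the function $h$ belonging to $p$ does not involve $x_i$, so $\iota(p)=0$. Since $\iota(p_\pm)\ne0$, (5) follows.

*Case 2: there is no such $i$.* Then $|T|\ge3$. There are a maximal $G\in\Lambda$ and a set $F\notin\{G,T\setminus G\}$ such that $F$, $T\setminus F$ and $T\setminus G$ belong to $\Lambda$. For $|T|=3$, take two distinct two-element members of $\Lambda$. For $|T|\ge4$, let $G$ be a largest member and $F$ any two-element set other than $G$ and $T\setminus G$.

Put $z_1=x^Gx^F$ and $z_2=x^Gx^{T\setminus F}$. These are the monomials of two complementary nonempty subsets of $T$. Define

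$$p_\pm\propto b\pm x_vx^G,\qquad b=(1+e^{z_1+z_2})^{1/2}.$$

Up to a constant, $\log p_\pm=(z_1+z_2)/2\pm x_vx^G\operatorname{artanh}(1/b)$. The products of $x^G$ with $1,z_1,z_2,z_1z_2$ are $x^G,x^F,x^{T\setminus F},x^{T\setminus G}$, so $p_\pm$ belong to the model. Moreover,

$$8\iota(p_\pm)=\log(1+e^2)+\log(1+e^{-2})-2\log2>0.$$

Take the masks $T$ and $F'\cup\{v\}$ for $F'\in\Lambda\setminus\{G\}$. Maximality of $G$ makes the margins of $p_\pm$ agree on them. Let $g(p)=\mathbb E_p[x_vx^G]$.

Suppose that a sequence of members with $g=0$ had mask margins tending to those of $p_\pm$. Their mean parameters would tend to those of $(p_++p_-)/2$, a point of $\mathcal M$. The sequence would thus converge to a member $\bar p$ with $\iota(\bar p)>0$ and $\mathbb E_{\bar p}[x_vx^{F'}]=0$ for all $F'\in\Lambda$. Reversing the sign of $x_v$ preserves the mean parameters of $\bar p$, and hence preserves $\bar p$. So its function $h$ vanishes and $\iota(\bar p)=0$. This contradiction proves (5).

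It remains to pass to the full table. For each variable in $T\cup\{v\}$ that has further levels, replace the value $+1$, independently with probability $\eta$, by a uniformly chosen further level. Make the remaining variables independent, with full support and probability $1-\eta$ on one fixed level, and add their singletons to the masks. This turns $p_\pm$ into members $\tilde p_\pm$ of the full model with equal mask margins. Take $\tilde p_+$ as the truth.

Every member of $\mathcal Z$ gives probability $1-O(\eta)$ to the original binary subtable. Its conditional law on that subtable belongs to the binary model and has mask margins within $O(\eta)$ of those of $p_\pm$. For small $\eta$, (5) shows that $g$ of this conditional law never vanishes on $\mathcal Z$ and has opposite signs at $\tilde p_\pm$. Hence $\mathcal Z$ is disconnected. $\square$

**Remark 2.** *The theorem concerns all true values and schemes together. A family that has a trap may still behave well under a particular scheme.*

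## 4 CONVERGENCE FOR DEPENDENT NORMAL OBSERVATIONS

Now let $x\in\mathbb R^p$ be the entire complete data set. Let $J\ni I$ be a Jordan algebra of dimension $m$, with positive definite cone $J_+$, and suppose that

$$x\sim\mathcal N(0,\Sigma^*),\qquad\Sigma^*\in J_+,\qquad y=Ax.$$

Here $A$ is any fixed $k\times p$ matrix of rank $k$, and $y$ is observed once.

The main example is the *block model*. In it, $x$ consists of independent vectors $x_{bi}\sim\mathcal N(0,\Sigma_b)$ of dimension $d_b$, for $i=1,\dots,n_b$. Each $\Sigma_b^{-1}$ has a Wishart prior with $\nu_b$ degrees of freedom and inverse scale $\Psi_b$. The algorithm is

$$\Sigma_b^+=\frac{\Psi_b+\sum_i\mathbb E_\Sigma[x_{bi}x_{bi}^\top|y]}{n_b+\nu_b},$$

where $\Sigma_b$ denotes the inverse of the variational mean of the concentration matrix.

The $x_{bi}$ may be crossed or nested random effects and errors, or the disturbances of a state space model with known system matrices. Fixed effects with a flat prior can be included in the factor $q_X$. This amounts to replacing $y$ by its error contrasts, which only changes $A$.

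For general $J$, let $\Pi$ be orthogonal projection onto $J$, and write

$$K=\Sigma^{-1},\qquad W=A^\top(A\Sigma A^\top)^{-1}A,\qquad R=\Sigma-\Sigma W\Sigma.$$

Appendix B specifies the conjugate priors. Each determines matrices $\Psi,N\in J_+$, with $N$ commuting with all of $J$. With $Z=I+N$, the update is

$$Z\Sigma^+=\Psi+\Pi S,\qquad S=\mathbb E_\Sigma[xx^\top|y]=\Sigma Wxx^\top W\Sigma+R. \tag{6}$$

Up to a constant, the variational lower bound optimised over $q_X$ is $-F/2$, where

$$F(\Sigma)=x^\top Wx+\log\det(A\Sigma A^\top)+\operatorname{tr}(\Psi K)+\operatorname{tr}(N\log\Sigma). \tag{7}$$

Let $w_1,\dots,w_k$ be the eigenvalues of $(A\Sigma A^\top)^{-1}A\Sigma^*A^\top$. We measure error by

$$\Delta(\Sigma)=\sum_{j=1}^k\Big(\frac{w_j-1}{w_j+1}\Big)^2.$$

When the design splits $y$ into independent units, $\Delta$ bounds the sum of their squared Hellinger errors.

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $C,C_0,C_1$ for sufficiently large absolute constants. For $0<\delta<1$ define

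$$\begin{aligned}
\Gamma&=C_0\{m\log(2p)+\log(1/\delta)\}+\operatorname{tr}N+\operatorname{tr}(\Psi\Sigma^{*-1}),\\
\omega&=\min\{\operatorname{tr}(\Psi U):U\in J,\ U\succeq0,\ \|\Sigma^{*1/2}U\Sigma^{*1/2}\|=1\},\\
n_e&=\min\big\{\operatorname{tr}\big[\{(A\Sigma^*A^\top)^{-1}AUA^\top\}^2\big]:U\in J,\ \|\Sigma^{*-1/2}U\Sigma^{*-1/2}\|=1\big\}.
\end{aligned}$$

The effective sample size $n_e$ is twice the least Fisher information in a direction of unit relative size. In the block model, $\operatorname{tr}N=\sum_b\nu_bd_b$, $\operatorname{tr}(\Psi\Sigma^{*-1})=\sum_b\operatorname{tr}(\Psi_b\Sigma_b^{*-1})$ and $\omega=\min_b\lambda_{\min}(\Psi_b\Sigma_b^{*-1})$. None of these three depends on the $n_b$.

**Theorem 2.** *Every trajectory of (6) stays in a compact subset of $J_+$, and its limit points are fixed points. With probability at least $1-\delta$, the following also hold.*

*(a) Every fixed point satisfies $\Delta(\Sigma)\le C\Gamma(1+\Gamma/\omega)$, whether or not the model is identifiable.*

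*(b) If $n_e\ge C\Gamma(1+\Gamma/\omega)$, there is exactly one fixed point $\hat\Sigma$. It maximises the lower bound, the algorithm converges to it from every starting value, and*

$$\|\Sigma^{*-1/2}\hat\Sigma\Sigma^{*-1/2}-I\|^2\le C\Gamma/n_e.$$

**Remark 3.** *Consider the multivariate local level model $y_i=s_i+e_i$, $s_i=s_{i-1}+\eta_i$, $s_0=0$, $i\le n$, with both noise covariances unknown and arbitrary fixed gaps in the record. Three consecutive observations give two differences whose joint covariance determines both noise covariances. Differences from disjoint triples are independent. So $q$ disjoint observed triples give $n_e\ge cq$, with $c>0$ depending on the true covariances. For fixed truth and prior, and $\delta=n^{-2}$, part (b) applies once $q/\log^2n$ is large.*

To count iterations, let $r$ be the least rank of a nonzero projection in $J$. In the block model $r=\min_bn_b$. Put

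$$V(\Sigma)=\operatorname{tr}\{Z(\tilde K-I-\log\tilde K)\},\qquad\tilde K=\Sigma^{*1/2}K\Sigma^{*1/2}.$$

Apart from the weight $Z$, this is twice the complete-data divergence.

**Theorem 3.** *On the event of Theorem 2, take any starting value $\Sigma_0$ and put $v=1+V(\Sigma_0)/r$. If $r\ge C\Gamma v^2\log(2v)$, then for all $t\ge Cv^2\log(2v)$,*

$$\max\{\Delta(\Sigma_t),\,F(\Sigma_t)-\min F\}\le C\Big\{\frac{v^2r}{t}+v^2\Gamma+\Gamma\log\Big(e+\frac\Gamma\omega\Big)\Big\}.$$

This bound does not involve $A$. For fixed truth, prior and starting blocks, $v$ is bounded when the $n_b$ are of comparable size. It can be large when they are not.

The proofs use the divergence from a target as a Lyapunov function, an idea due to Csiszár and Tusnády (1984) for convex families of distributions. Normal families are not convex, and two matrix identities take the place of convexity.

The algebra $J$ is closed under spectral functions and under congruence by its own elements, and $\Pi$ commutes with these congruences. We may therefore transform by $\Sigma^{*-1/2}$ and assume that $\Sigma^*=I$. Let $Q$ be the projection onto the row space of $A$. Then $W=QWQ$ has nonzero eigenvalues $w_j$, and $K-W=KRK\succeq0$. Write

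$$\xi(M)=x^\top Mx-\operatorname{tr}M,\qquad\varphi=\sum_j\frac{(w_j-1)^2}{1+w_j}\ge\Delta.$$

**Lemma 4.** *With probability at least $1-\delta$,*

$$\xi(M)\ge-\operatorname{tr}\{M^2(sI+M)^{-1}\}-s\Gamma \tag{8}$$

*simultaneously for all $s>0$ and all $M\succ-sI$ of one of the forms $\pm(W-Q)$, $W^2-W$, $W\Sigma U^2\Sigma W-Q$ and $WUWUW$, with $\Sigma\in J_+$ and $U\in J$.*

This is proved in Appendix C, and we work on this event. A superscript $+$ denotes evaluation at $\Sigma^+$. Put

$$H=K^{1/2}\Sigma^+K^{1/2}-I,\qquad\mathcal D=\operatorname{tr}[Z\{H-\log(I+H)\}]\ge0.$$

By the EM inequality, $F(\Sigma')$ is majorised by $\operatorname{tr}\{Z(K'\Sigma^+-\log K')\}$ plus a constant, with equality at $\Sigma'=\Sigma$. Taking determinants on each eigenspace of $Z$ gives $\operatorname{tr}\{Z\log(I+H)\}=\operatorname{tr}\{Z(\log K-\log K^+)\}$. Hence, for all data,

$$F-F^+\ge\mathcal D,\qquad V-V^+=\mathcal D+\operatorname{tr}\{Z(K-K^+-H)\}. \tag{9}$$

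**Lemma 5.** *If $\rho\ge\max(1,\|K\|,\|K^+\|)$, then*

$$V-V^++2\rho\mathcal D\ge\varphi+\omega\|K\|^2-3\rho\Gamma, \tag{10}$$

$$V^+-V\le2\mathcal D+18\rho\Gamma. \tag{11}$$

*Proof.* Substituting $K^+=K^{1/2}(I+H)^{-1}K^{1/2}$ in (9) gives the first identity,

$$V-V^+=\mathcal D+\operatorname{tr}\{(K^2-K)Z(\Sigma^+-\Sigma)\}-\operatorname{tr}\{ZKH^2(I+H)^{-1}\}. \tag{12}$$

Let $z$ be a common unit eigenvector of $Z$ and $H$, with $Hz=hz$. We have $z^\top Kz\le\rho$ and

$$z^\top Kz/(1+h)\le\|(I+H)^{-1/2}K(I+H)^{-1/2}\|=\|K^+\|\le\rho.$$

Also,

$$h-\log(1+h)\ge\frac{h^2}{2\max(1,1+h)}. \tag{13}$$

So the last trace in (12) is at most $2\rho\mathcal D$.

Since $K^2-K\in J$, (6) shows that the other trace in (12) equals

$$\|W-Q\|_F^2+\xi(W^2-W)+\operatorname{tr}\{\Psi(K^2-K)\}-\operatorname{tr}\{N(K-I)\}.$$

The last two terms total at least $\omega\|K\|^2-\rho\Gamma$. By (8), for $s\ge2\rho$ the first two total at least

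$$\sum_j(w_j-1)^2\frac{s-w_j}{s-w_j+w_j^2}-s\Gamma.$$

Recall that $w_j\le\rho$. Taking $s=2\rho$ proves (10). Taking $s=2\rho^2$ gives

$$V-V^++2\rho\mathcal D\ge\tfrac12\|W-Q\|_F^2-3\rho^2\Gamma. \tag{14}$$

For the second identity, use (6) to write the trace in (9) as

$$\operatorname{tr}\{Z(K-2K^++I)\}+\operatorname{tr}[\{(K^+)^2-K\}(\Psi+S)].$$

Put $X=K^+\Sigma W$ and $\kappa=\|(K^+-K)R^{1/2}\|_F$. Using $K=W+KRK$, $K^+=X+K^+RK$ and $\operatorname{tr}(KR)=p-k$, we obtain

$$\begin{aligned}V-V^+={}&\mathcal D+\|X-Q\|_F^2+\kappa^2+\xi(X^\top X-Q)-\xi(W-Q)\\&+\operatorname{tr}\{N(K-2K^++I)\}+\operatorname{tr}[\Psi\{(K^+)^2-K\}].\end{aligned} \tag{15}$$

The second line is at least $-2\rho\Gamma$. Applying (8) to $Q-W$ with $s=3\rho$ gives

$$\xi(W-Q)\le\|W-Q\|_F^2/(2\rho)+3\rho\Gamma. \tag{16}$$

Let $\sigma_1,\dots,\sigma_k$ be the singular values of $X=XQ$ on the range of $Q$. Since $\operatorname{tr}X\le\sum\sigma_j$, we have $\|X-Q\|_F^2\ge\sum(\sigma_j-1)^2$. Moreover,

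$$X=(K^+-KRK)-(K^+-K)RK.$$

The first term has operator norm at most $\rho$, and the second has Frobenius norm at most $\kappa\sqrt\rho$. Singular values are 1-Lipschitz from the Frobenius norm to the Euclidean norm (Mirsky (1960)). Therefore $\kappa^2\ge\sum(\sigma_j-\rho)_+^2/\rho$.

By (8) with $s=10\rho$,

$$\|X-Q\|_F^2+\kappa^2+\xi(X^\top X-Q)\ge\sum_j\Big\{\frac{(\sigma_j-1)^2(s-2\sigma_j-2)}{s+\sigma_j^2-1}+\frac{(\sigma_j-\rho)_+^2}{\rho}\Big\}-10\rho\Gamma.$$

Every summand is nonnegative. This is immediate for $\sigma_j\le4\rho$. For $\sigma_j>4\rho$, its first part is at least $-2\sigma_j$ and its second is at least $2\sigma_j$.

Thus (15) and (16) give $V-V^+\ge-\|W-Q\|_F^2/(2\rho)-15\rho\Gamma$. Adding $1/\rho$ times (14) yields $(1+1/\rho)(V-V^+)+2\mathcal D\ge-18\rho\Gamma$, which implies (11). $\square$

*Proof of Theorem 2.* Up to a constant, $F\ge\omega\|K\|-k\log\|K\|+\operatorname{tr}(N\log\Sigma)$. Since $N\succ0$, the sublevel sets of $F$ are compact in $J_+$. By (9), $\mathcal D\to0$ along each trajectory, so its limit points are fixed. The identity

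$$DF(\Sigma)[U]=-\operatorname{tr}\{KUKZ(\Sigma^+-\Sigma)\},\qquad U\in J,$$

shows that the fixed points are exactly the stationary points of $F$.

At a fixed point, (10) with $\rho=\max(1,\|K\|)$ gives

$$\Delta\le3\rho\Gamma-\omega\|K\|^2\le3\Gamma+9\Gamma^2/(4\omega). \tag{17}$$

This proves (a).

For (b), put $E=\Sigma-I$. The eigenvalues of $QEQ$ on the range of $Q$ are $1/w_j-1$, so

$$\Delta\ge\frac{\|QEQ\|_F^2}{(2+\|E\|)^2}\ge\frac{n_e\|E\|^2}{(2+\|E\|)^2}. \tag{18}$$

Every fixed point therefore lies in the convex set $\|\Sigma-I\|\le1/10$.

On this set $10/11\le w_j\le10/9$. For $U\in J$ with $\|U\|=1$, put $Y=W^{1/2}UW^{1/2}$ and $M=WUWUW$. Then

$$D^2F[U,U]=2x^\top Mx-\|Y\|_F^2+2\operatorname{tr}(\Psi KUKUK)-\operatorname{tr}(NKUKU).$$

Here $0\preceq M\preceq1.4I$, $\operatorname{tr}M\ge\frac{10}{11}\|Y\|_F^2$ and $\|Y\|_F^2\ge(\frac{10}{11})^2n_e$. With $s=14$, (8) gives $x^\top Mx\ge0.9\operatorname{tr}M-14\Gamma$. Hence

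$$D^2F[U,U]\ge\tfrac7{11}\|Y\|_F^2-30\Gamma\ge n_e/2-30\Gamma>0.$$

Thus the global minimiser of $F$ is its only stationary point, and every trajectory converges to it. There $\rho\le10/9$, so (17) gives $\Delta\le4\Gamma$, and (18) completes the proof. $\square$

**Corollary 1.** *In setting (b) of Theorem 1, the family is globally convergent if $J$ is a Jordan algebra.*

*Proof.* Condition on the channels and stack the $n$ units, using the algebra $\{I_n\otimes U:U\in J\}$. By Appendix B, $\omega$ and the two prior terms in $\Gamma$ do not depend on $n$. With $\delta=n^{-2}$ we have $\Gamma=O(\log n)$, while $n_e$ is at least the number of complete cases. Apply Theorem 2(b) and the Borel–Cantelli lemma. $\square$

*Proof of Theorem 3.* The function $F$ differs by a constant from

$$f=\sum_j(w_j-1-\log w_j)+\xi(W-Q)+\operatorname{tr}(\Psi K)+\operatorname{tr}(N\log\Sigma).$$

We first bound $f$ below. Put $\rho'=\max(1,\|K\|)$ and $s=9\log(e\rho')$. For $0<w\le\rho'$,

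$$w-1-\log w-\frac{(w-1)^2}{s+w-1}\ge\frac14\Big(\frac{w-1}{w+1}\Big)^2.$$

For $w\le s/4$ this follows from (13), because $s+w-1\ge4\max(1,w)$. For $w>s/4$ the left side is at least $s/9-\log\rho'=1$. So (8) gives, for every $\Sigma$,

$$f\ge\Delta/4-10\Gamma\log(e\rho')+\omega\|K\|\ge\Delta/4-10\Gamma\log(e+10\Gamma/\omega). \tag{19}$$

Now set $T=\lfloor r/(184\Gamma)\rfloor\ge1$ and

$$\rho=\max_{t\le T}\max(1,\|K_t\|,\log\|\Sigma_t\|),\qquad e_t=f(\Sigma_t)+10\rho\Gamma.$$

For $t\le T$, the sequence $e_t$ is nonincreasing, and it is nonnegative by (19). Since $1+w_j\le2\rho$, (16) gives

$$e_t\le\sum_j(w_j-1-\log w_j)+\varphi_t+14\rho\Gamma.$$

The sum is at least $\varphi_t/2$ by (13), and at most $V_t$ by the data-processing inequality. It is also at most $6\rho\varphi_t$. For this last bound, use $w-1-\log w\le(w-1)^2/w$ when $w\ge1/2$, and $w\ge e^{-\rho}$ otherwise. Hence

$$e_0\le3V_0+14\rho\Gamma,\qquad e_t\le7\rho\varphi_t+14\rho\Gamma. \tag{20}$$

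Next we bound $\rho$. By (9), $\sum_{t<T}\mathcal D_t\le e_0$. Summing (11) gives, for $t\le T$,

$$V_t\le7V_0+46T\rho\Gamma\le7V_0+\rho r/4.$$

Every eigenvalue $\lambda$ of $K_t$ has multiplicity at least $r$, and $\lambda-1-\log\lambda\ge\frac12\max(\lambda,-\log\lambda)-1$. So $\max_{t\le T}V_t\ge r(\rho/2-1)$. It follows that $\rho\le28v$, $V_t\le14vr$ and $e_0\le6vr$.

Combine (9), (10) and (20), and sum over $t=i,\dots,i+\tau-1$, where $i+\tau\le T$. This gives

$$\tau e_{i+\tau}\le7\rho(V_i+2\rho e_i)+35\rho^2\tau\Gamma\le C_1v^2(r+e_i). \tag{21}$$

With $\tau_0=\lceil2C_1v^2\rceil$, we obtain $e_{i+\tau_0}-r\le(e_i-r)/2$. Hence $e_{i_0}\le2r$ for $i_0=\tau_0\lceil\log_2(6v)\rceil$. The hypothesis on $r$ ensures that $2i_0\le T$.

Applying (21) from $i_0$ gives $e_t\le6C_1v^2r/t$ for $2i_0\le t\le T$. For $t>T$, monotonicity gives $f(\Sigma_t)\le e_T\le Cv^2\Gamma$. Both assertions now follow from the last bound in (19). $\square$

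## Appendix A

We prove Lemma 1. Let $\theta_\mu=(D\psi)^{-1}(\mu)$, with $\mu$ in a compact subset of $\mathcal M$. Under the density defining $\bar\theta_\alpha(\mu)$, consider $z=\sqrt\alpha(\theta-\theta_\mu)$. Its density, divided by its value at zero, tends to $\exp\{-z^\top D^2\psi(\theta_\mu)z/2\}$. By convexity, this ratio is at most $\exp\{-c\min(|z|^2,|z|)\}$, uniformly in $\mu$ and $\alpha\ge1$. Dominated convergence gives, uniformly in $\mu$,

$$\bar\theta_\alpha(\mu)\to\theta_\mu,\qquad D\bar\theta_\alpha(\mu)=\alpha\operatorname{Cov}(\theta)\to[D^2\psi(\theta_\mu)]^{-1}.$$

Let $a_n$ be the sample version of $a$, so that $Da_n(\theta)=n^{-1}\sum_i\mathbb E_\theta[u|y_i]$. With probability 1, $a_n\to a$ on a countable dense set. For differentiable convex functions this implies locally uniform convergence of the gradients (Rockafellar (1970), Theorems 10.8 and 25.7). The first assertion now follows from (2).

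If $u$ takes finitely many values, the second and third derivatives of $a_n$ are averages of uniformly bounded conditional cumulants. The strong law and equicontinuity then give $D^2a_n\to D^2a$ locally uniformly. Finally, the argument of $\bar\theta_{n+\alpha_0}$ in (2) is within $o(1)$ of $\varepsilon\mu^*+(1-\varepsilon)\overline{\mathcal M}$, uniformly in $\theta$. This set is a compact subset of $\mathcal M$, which proves the last assertion.

## Appendix B

We derive (6) and (7) from the following structure theory (Faraut and Korányi (1994), Chapters III and IV). The algebra $J$ is a direct sum of simple ideals $J_b$. Their units $E_b$ are orthogonal projections that sum to $I$ and commute with $J$. Put $m_b=\dim J_b$ and $p_b=\operatorname{rank}E_b$. For $B\in J_+$, the map $K\mapsto B^{1/2}KB^{1/2}$ preserves $J_+$ and has Jacobian $\prod_b(\det B_b)^{m_b/p_b}$, where $B_b$ is the restriction of $B$ to the range of $E_b$.

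We allow any proper prior proportional to

$$\prod_b(\det K_b)^{a_b/2}\exp\{-\operatorname{tr}(\Psi K)/2\},\qquad\Psi\in J_+,$$

and set $N=\sum_b(a_b+2m_b/p_b)E_b$. The updated factor $q_\theta$ has the same form, with $a_b+1$ in place of $a_b$ and $B=\Psi+\Pi S$ in place of $\Psi$. By the change of variables above, its normalising integral is proportional to $\exp\{-\operatorname{tr}(Z\log B)/2\}$. Differentiating in $B$ shows that its mean is $ZB^{-1}$, which is (6). Similarly the prior mean is $N\Psi^{-1}$, so $N\succ0$.

In the lower bound, the expected log-determinants cancel. If $q_\theta$ has mean $K=ZB^{-1}$, optimisation over $q_X$ leaves

$$\log p(y|K)-\tfrac12\log\det K-\tfrac12\operatorname{tr}(\Psi K)+\tfrac12\operatorname{tr}(Z\log K)+\text{constant},$$

which gives (7).

For the $n$ stacked units in Corollary 1, $a_b=\alpha_0/n$, each $p_b$ is proportional to $n$, and $\Psi=I_n\otimes\Psi_0/n$ for a fixed $\Psi_0\succ0$. Thus $\operatorname{tr}N$, $\operatorname{tr}(\Psi\Sigma^{*-1})$ and $\omega$ do not depend on $n$.

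## Appendix C

We prove Lemma 4. Put $M'=M/s$ and $G=2M'(2I+M')^{-1}$. Then $G\preceq M'$ and $\|G\|\le2$. For $\lambda>-1$, the number $g=2\lambda/(2+\lambda)$ satisfies

$$g-\frac{g^2}4-\frac\lambda{1+\lambda}=\frac{\lambda^2}{(2+\lambda)^2(1+\lambda)}\ge0.$$

Since (8) says that $x^\top M'x\ge\operatorname{tr}\{M'(I+M')^{-1}\}-\Gamma$, it suffices to prove that

$$\xi(G)\ge-\|G\|_F^2/4-\Gamma\quad\text{for all these }G. \tag{22}$$

For fixed $G$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that

$$P\{|\xi(G)|>z\}\le2\exp\{-c\min(z^2/\|G\|_F^2,\ z/\|G\|)\}.$$

With $z=\|G\|_F^2/4+t$, the right side is at most $2e^{-ct/2}$.

By Cramer's rule, for each of the five forms of $M$, the entries of $G$ are rational functions of $(\Sigma,U,1/s)\in\mathbb R^{2m+1}$. They have degree at most $Cp^2$ and a common denominator that is positive on the admissible set. Compare each entry with each multiple of $p^{-3}$ in $[-2,2]$. The outcomes are the signs of at most $5p^5$ polynomials.

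A collection of $l$ polynomials of degree at most $d$ in $q\le l$ variables has at most $(8edl/q)^q$ sign vectors (Warren (1968); Pollack and Roy (1993)). Choose one admissible parameter for each sign vector that occurs. This produces at most $\exp\{Cm\log(2p)\}$ nonrandom matrices $G'$, such that every $G$ is within $p^{-2}$ of one of them in Frobenius norm.

Take $t=C\{m\log(2p)+\log(1/\delta)\}$. With probability at least $1-\delta$, all these $G'$ satisfy $\xi(G')\ge-\|G'\|_F^2/4-t$, and $|x|^2\le2p+Ct$. Passing from $G'$ to $G$ changes $\xi$ by at most $(|x|^2+p)p^{-2}\le3+Ct$, and changes the squared Frobenius norm by at most 4. This proves (22) when $C_0$ is large enough.
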